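# A CHARACTERIZATION OF THE DIRICHLET PROCESS BY THE COMPARATIVE DYNAMICS OF INVENTORY POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how far the comparative dynamics of the non-parametric Bayesian inventory model extend beyond the Dirichlet process. There is no fixed order cost, and demand can take at least three values. Consider any family that supplies a prior for each initial forecast, that is, for each finite-variance distribution with given null sets. Suppose that, for all holding and penalty costs, the one-period order-up-to level never falls when the forecast and the observed demands rise. We show that the priors must be Dirichlet processes with a common total mass, possibly zero or infinite. If minimum demand is positive and exceeds every gap in the support, monotonicity at any one horizon and discount factor has the same consequence. For priors on continuous distributions we bound the failure of monotonicity from below in terms of the speed of learning. After one observation the constant in the bound is sharp.

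## 1. INTRODUCTION

It is natural to expect a firm to hold more stock if it starts with a higher forecast of demand, or if it has seen higher demands. Scarf [1959] and Karlin [1960] proved results of this kind in models with one unknown parameter. Larson, Olson and Sharma [1991] obtained them without a parametric restriction. Their firm has a Dirichlet process prior. When there is no fixed order cost, priors of equal confidence whose forecasts are ordered by first-order stochastic dominance lead to ordered inventory levels.¹ They also point out that Dirichlet updating is local: an observation is no evidence in favor of nearby values. One would therefore like to have their theorem for other priors, such as Pólya trees or mixtures of smooth densities.

This paper shows that no such extension exists if the forecast is to remain unrestricted. Call a family of priors *complete* if it contains one prior for each forecast. We assume no conjugacy, no functional form, and no continuity in the way the prior depends on the forecast. When demand has at least three values, a complete family with monotone inventory levels for all costs and horizons must be a Dirichlet family.

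The closest earlier results are of two kinds. Bikhchandani, Segal and Sharma [1992] study when dominance between two given priors survives all common observations, and Yu [2011] proves further monotonicity properties of Dirichlet priors. Neither derives the form of the prior from monotonicity. A second literature characterizes Dirichlet priors by postulating that certain random variables are independent, or that predictions ignore certain features of the data (Fabius [1973], Doksum [1974], James and Mosimann [1980], Zabell [1982]; see Fortini and Petrone [2024] for a survey). Our hypothesis consists only of inequalities between optimal decisions. The main step shows that these inequalities force predictions to ignore such features. The remaining step is a variant of the earlier characterizations.

Section 2 sets up the model. Section 3 gives the characterization, first from one-period decisions and then, under a condition on the support, from decisions at a single arbitrary horizon and discount factor. The examples in Section 4 show that the conclusion fails if monotonicity is required only in the forecast or only in the data, if demand has two values, or if only one cost ratio is considered.

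Section 5 measures how badly monotonicity must fail for priors on continuous distributions. Section 6 concludes, and the Appendix contains the proofs.

## 2. THE INVENTORY MODEL AND COMPLETE FAMILIES OF PRIORS

A firm reviews the stock of one commodity each period. Delivery is immediate and shortages are backlogged. The unit costs of ordering, holding and shortage are $c\ge0$, $h>0$ and $p>c$. There is no fixed order cost, and the discount factor is $\beta\in(0,1)$.

Fix a σ-finite measure $\lambda$ on $\mathbb R_+$ with support $\Omega$. The leading cases are counting measure on a set of integers and Lebesgue measure on an interval. A *forecast* is a probability distribution with finite variance that has the same null sets as $\lambda$. Let $\mathcal F$ be the set of forecasts. We write $F(z)=F([0,z])$, and $F\succeq G$ if $F(z)\le G(z)$ for all $z$.

A prior is the law of a random distribution $P$ on $\Omega$. Given $P$, the demands $\omega_1,\omega_2,\dots$ are independent with distribution $P$, and the firm observes them.

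**Definition.** *A complete family assigns to each $F\in\mathcal F$ a prior $\Pi_F$ under which $E[P]=F$.*

For a history $x\in\Omega^n$, let $F_n(\cdot\mid x)$ be the conditional distribution of $\omega_{n+1}$ under $\Pi_F$. We call it the *posterior forecast*. We fix arbitrary versions of these conditional distributions and, for each $F$ and $n$, an arbitrary set of *admissible* histories that has probability one under $\Pi_F$. Nothing will be required after other histories.

Let $D_T(z\mid F,x)$ be the right derivative of expected discounted cost with respect to the post-order stock $z$, when $T$ periods remain and later orders are optimal. The usual convexity argument (Larson, Olson and Sharma [1991, proof of Lemma 6]) gives

$$D_T(z\mid F,x)=c-p+(h+p)F_n(z\mid x)+\beta\int\big[D_{T-1}^+(z-\omega\mid F,x,\omega)-c\big]\,F_n(d\omega\mid x), \tag{2.1}$$

where $D^+=\max(D,0)$ and $D_0\equiv c$. The recursion is a contraction in the supremum norm, and $D_\infty$ is its uniform limit. Each $D_T$ is non-decreasing and right-continuous in $z$. The optimal order-up-to level, or *critical number*, is

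$$S_T(F,x)=\min\{z: D_T(z\mid F,x)\ge0\}.$$

In particular, $S_1$ is the quantile of the posterior forecast at the critical fractile $(p-c)/(h+p)$.

**Definition.** *A complete family is monotone at $(T,\beta,c,h,p)$ if*

$$S_T(F,x)\ge S_T(G,y) \tag{2.2}$$

*whenever $F\succeq G$ and $x\ge y$ coordinatewise, where $x$ and $y$ have the same length and are admissible for $F$ and $G$ respectively.*

When all histories are admissible, (2.2) amounts to two separate properties: monotonicity in the forecast ($x=y$) and monotonicity in the data ($F=G$).

The *Dirichlet family with confidence $M$* assigns to $F$ the Dirichlet process $\mathcal D(MF)$ with parameter $MF$.

**Fact 1 (Ferguson [1973]).** *Under $\mathcal D(MF)$ the posterior forecast is*

$$F_n(\cdot\mid x)=\frac{MF+\sum_{i=1}^n\delta_{x_i}}{M+n}. \tag{2.3}$$

We include the two limiting cases. If $M=\infty$, then $P=F$ and the firm does not learn. If $M=0$, then $P$ is a point mass whose location is drawn from $F$.

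**LEMMA 1 (Larson, Olson and Sharma [1991]).** *Every Dirichlet family, with the versions (2.3), is monotone at every $(T,\beta,c,h,p)$, $1\le T\le\infty$.*

## 3. MONOTONE FAMILIES ARE DIRICHLET

The first result is the converse of Lemma 1.

**THEOREM 2.** *Let $\Omega$ have at least three points, let $c=0$, and consider any complete family.*

*(i) Suppose (2.2) holds for $T=1$, all $h,p>0$, and all admissible histories of length at most $N$, where $N\ge1$. Then there is a single $M\in[0,\infty]$ such that, for every $F\in\mathcal F$, the first $N+1$ demands have the same law under $\Pi_F$ as under $\mathcal D(MF)$.*

*(ii) If this hypothesis holds for every $N$, the family is a Dirichlet family.*

*(iii) If the family is not a Dirichlet family, there are forecasts $F\succeq G$, admissible histories $x\ge y$, and parameters $h,p,\beta$ such that $S_T(F,x)<S_T(G,y)$ for all $T=1,\dots,\infty$.*

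The reason is that a complete family contains ordered forecasts that touch. Suppose $F\succeq G$ but $F(z)=G(z)$. The firm with forecast $G$ is more pessimistic, and it expects to see lower demands. Under monotonicity, both differences raise its posterior probability that demand is at most $z$. Yet for each firm this probability must average to the same number, $F(z)$. Hence neither difference can have any effect, and an observation can matter only through the side of $z$ on which it falls. The one-parameter models escape this argument because they contain too few forecasts.

The discount factor in part (iii) may be small. One might hope that a patient firm with a long horizon could have monotone critical numbers even though its posterior forecasts are not monotone. The next theorem rules this out when demand is bounded away from zero and its support has no long gaps. A *gap* is a bounded component of $\mathbb R\setminus\Omega$.

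**THEOREM 3.** *Let $\Omega$ have at least three points, let $a=\min\Omega>0$, and suppose every gap is shorter than $a$. Fix any $T\in\{1,2,\dots,\infty\}$ and any $\beta\in(0,1)$. A complete family that is monotone at $(T,\beta,0,h,p)$ for all $h,p>0$ is a Dirichlet family.*

The condition holds for $\Omega=[a,\infty)$, however small $a>0$ is, and for $\Omega=\{2,3,4,\dots\}$. The proof works upward through the support in steps of length $a$. At stock $z$, the continuation term in (2.1) involves only demands of at most $z-a$. It therefore cancels between two firms whose beliefs agree on that range.

## 4. EXAMPLES

The examples use demand values from $\{50,70,90\}$, the support in the first simulation of Larson, Olson and Sharma [1991]. For $z\le90$ we have $z-\omega<50$, so the integral in (2.1) does not depend on beliefs. At every horizon the critical number is then a quantile of the posterior forecast. When $c=0$ the fractile is $p/(h+p)$ for all $T$ and $\beta$.

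### EXAMPLE 1

Neither kind of monotonicity suffices alone. Let $\Omega=\{50,70,90\}$ and fix $M,\gamma>0$. Given $F$, put $w=M(1-F(50))$ and $v=M(1-F(70))$. Let

$$P\{50\}\sim\mathrm{Beta}(M-w,\,w),\qquad \frac{P\{90\}}{1-P\{50\}}\sim\mathrm{Beta}(\gamma v,\,\gamma(w-v))$$

be independent. This is a generalized Dirichlet prior (Connor and Mosimann [1969]) with mean $F$. If $k$ of $n$ observations exceed 50 and $j$ exceed 70, then

$$1-F_n(50\mid x)=\frac{w+k}{M+n},\qquad 1-F_n(70\mid x)=\frac{w+k}{\gamma w+k}\cdot\frac{\gamma v+j}{M+n}.$$

A higher forecast raises $(w,v)$, and higher data raise $(k,j)$. The ratio $(w+k)/(\gamma w+k)$ is non-decreasing in $w$ if $\gamma\le1$, and non-decreasing in $k$ if $\gamma\ge1$. Thus the family is monotone in the forecast for $\gamma\le1$ and monotone in the data for $\gamma\ge1$. The two ranges meet at the Dirichlet case $\gamma=1$.

To see the reversals, take $M=1$ and $c=0$. Let $F$ and $G$ have probability vectors $(0.1,0.8,0.1)$ and $(0.8,0.1,0.1)$, so that $F\succeq G$. In the first two rows of Table 1 the more optimistic firm stocks less. In the last two, a higher observation lowers the stock.

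**TABLE 1**

| $\gamma$ | Fractile | Forecast | Observation | Posterior probability of 90 | $S_T$, all $T$ |
|---|---|---|---|---|---|
| 10 | 0.85 | $F$ | 70 | 0.095 | 70 |
| 10 | 0.85 | $G$ | 70 | 0.200 | 90 |
| 0.1 | 0.97 | $G$ | 50 | 0.050 | 90 |
| 0.1 | 0.97 | $G$ | 70 | 1/170 | 70 |

### EXAMPLE 2

Two demand values do not suffice. Let $\Omega=\{50,90\}$, and give $q=P\{90\}$ a density on $[0,1]$ proportional to $e^{\theta q}$. Its mean increases from 0 to 1 as $\theta$ ranges over $\mathbb R$, so the family is complete. After $k$ high demands in $n$ periods, the posterior density is proportional to $e^{\theta q}q^k(1-q)^{n-k}$. This increases in the likelihood ratio order with both $\theta$ and $k$. The family is therefore monotone for all parameters, although its members with $\theta\ne0$ are not Beta distributions.

### EXAMPLE 3

One cost ratio does not suffice. Let $\Omega=\{50,70,90\}$, $c=0$ and $h=p$. If $k$ observations are at most $z$, then under $\mathcal D(MF)$ we have $F_n(z\mid x)\ge1/2$ exactly when

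$$M(2F(z)-1)+(2k-n)\ge0.$$

Since $2k-n$ is an integer, this condition is the same for every $M\in(0,1)$. Let $\Pi_F$ be the equal mixture of $\mathcal D(F/3)$ and $\mathcal D(2F/3)$, which is not a Dirichlet prior. Its posterior forecast is a convex combination of those of the two components. It therefore has the same critical numbers as they do, and the family is monotone at these costs.

## 5. A LOWER BOUND FOR PRIORS ON CONTINUOUS DISTRIBUTIONS

In this section $\lambda$ is Lebesgue measure on $\mathbb R_+$. Measure the failure of monotonicity after $n$ observations by

$$\varepsilon_n=\sup\,\big[F_n(z\mid x)-G_n(z\mid y)\big],$$

where the supremum is over all $z$, all $F\succeq G$ and all admissible $x\ge y$. Every critical fractile between $G_n(z\mid y)$ and $F_n(z\mid x)$ gives $S_1(F,x)<S_1(G,y)$. So a single pair of firms is wrongly ordered on an interval of fractiles whose length can be taken arbitrarily close to $\varepsilon_n$.

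A family that hardly learns can have small $\varepsilon_n$, so a lower bound must involve the speed of learning. For $u\in(0,1)$ define

$$r_n(u)=1-\sup\Pr\nolimits_F(\omega_{n+1}\le z\mid\omega_1,\dots,\omega_n>z)-\sup\Pr\nolimits_F(\omega_{n+1}>z\mid\omega_1,\dots,\omega_n\le z),$$

where both suprema are over pairs $(F,z)$ with $F(z)=u$. This is the response that the family guarantees to $n$ low rather than $n$ high observations. A Dirichlet family has $r_n(u)=n/(M+n)$, the weight it gives to the data.

**THEOREM 4.** *Consider any complete family.*

*(i) Let $x$ be an admissible history for $F$ of length $n$, with smallest entry $\underline x>0$ and largest entry $\bar x$. For every $u\in[F(\underline x),F(\bar x)]$,*

$$2\varepsilon_n\ \ge\ r_n(u)-F_n([\underline x,\bar x]\mid x).$$

*(ii) If some $\Pi_F$ is concentrated on distributions without atoms, then $\varepsilon_1\ge r_1(u)/2$ for almost every $u$.*

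*(iii) Suppose each $\Pi_F$ is the law of the distribution function $Q(F(\cdot))$, for one random distribution function $Q$ on $[0,1]$. Suppose that, for some $u\in(0,1)$, the support of $Q(u)$ contains 0 and 1. Suppose also that, for some $F$ and all $n$, histories have a positive density and $F_n(z\mid x)$ is jointly continuous on $(0,\infty)^{n+1}$. Then $\liminf_{n\to\infty}\varepsilon_n\ge1/2$.*

Part (i) says that a nearly monotone family must put almost all the weight it gives to the data on the range of the observations, however narrow that range is. Part (iii) concerns the common practice of centering a smooth prior by a quantile transformation. Under its conditions, reversals eventually cover intervals of fractiles of length nearly one half or more.

The constant in part (ii) cannot be raised.

**THEOREM 5.** *For every $r\in(0,1)$ and $\eta>0$ there is a complete family, all of whose priors are concentrated on distributions with densities, such that $r-\eta\le r_1(u)\le r$ for all $u$ and $\varepsilon_1\le r/2+\eta$.*

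## 6. CONCLUDING REMARKS

The Dirichlet process is usually chosen because it is easy to update. The results above show that a model with unrestricted forecasts and monotone critical numbers for all costs and horizons has no other choice, provided demand has at least three values. To let the firm learn from nearby demand values, one must restrict its forecasts or accept some reversals.

Two questions are left open. We do not know whether Theorem 3 holds for a fixed discount factor and $T\ge2$ without the condition on $\Omega$, in particular when demand can be zero. We have also shown the bound of Theorem 4 to be sharp only for one observation.

## APPENDIX: PROOFS

**Proof of Lemma 1.** We recall the argument. The claim is that $D_T(z\mid F,x)\le D_T(z'\mid G,y)$ whenever $z\le z'$, $F\succeq G$ and $x\ge y$. It is trivial for $T=0$. By (2.3), $F_n(\cdot\mid x)$ dominates $G_n(\cdot\mid y)$, so the next demands can be coupled with $\omega\ge\omega'$. Then $z-\omega\le z'-\omega'$ and $(x,\omega)\ge(y,\omega')$, and (2.1) carries the claim from $T-1$ to $T$. Taking limits gives $T=\infty$. The claim implies (2.2). //

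A *cut* is a number $z$ with $0<F(z)<1$. All forecasts have the same cuts. Since every demand has marginal distribution $F$ under $\Pi_F$,

$$E\big[F_n(z\mid\omega_1,\dots,\omega_n)\big]=F(z). \tag{A.1}$$

In particular, $F_n(z\mid\cdot)=F(z)$ almost surely if $z$ is not a cut. We need three preliminary lemmas.

**Lemma A.** *The pointwise maximum and minimum of two distribution functions in $\mathcal F$ belong to $\mathcal F$.*

**Proof.** Let $H$ be the maximum or minimum of $F$ and $G$, and let $f,g$ be their densities with respect to $\lambda$. The increment of $H$ over an interval lies between the increments of $F$ and $G$. Hence $\min(f,g)\,\lambda\le H\le F+G$ as measures. So $H$ has the same null sets as $\lambda$ and has finite variance. //

To *censor* a history at $b$ is to replace every entry above $b$ by one common symbol. Call the level $b$ *autonomous* if the following holds for every $n$, every $t\le b$, and every class of forecasts that agree on $[0,b]$: there is one Borel function of the censored history that equals $F_n(t\mid\cdot)$, almost surely under $\Pi_F$, for every $F$ in the class. The same is then true of the restriction of $F_n(\cdot\mid x)$ to $[0,b]$, because countably many values of $t$ determine it. Every $b<\min\Omega$, including $b=-\infty$, is autonomous.

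Let $z$ be a cut and $b<z$. The *$(b,z)$-record* of a history reports each entry exactly if it is at most $b$, and otherwise reports only whether it lies in $(b,z]$ or in $(z,\infty)$. Two forecasts are *$(b,z)$-matched* if they agree on $[0,b]$ and have the same value at $z$.

**Lemma B.** *Let $b$ be autonomous and let $z>b$ be a cut. Suppose that for all matched $F\succeq G$ and all $n\le N$ there are sets of histories $\mathcal X$ and $\mathcal Y$, of probability one under $\Pi_F$ and $\Pi_G$ respectively, such that*

$$F_n(z\mid x)\le G_n(z\mid y) \tag{A.2}$$

*whenever $x\in\mathcal X$ and $y\in\mathcal Y$ have the same record and $x\ge y$. Then, for each $n\le N$ and each class of matched forecasts, there is one Borel function of the record that equals $F_n(z\mid\cdot)$ almost surely for every $F$ in the class.*

**Proof.** Fix a class, and let $u$ be its common value at $z$. The assertion holds for $n=0$. Assume it for all lengths below $n$. Given a history of such a length, the law of the record of the next demand is determined by the posterior forecast on $[0,b]$ and its value at $z$. Both are functions of the past record that are common to the class. Hence the record of the first $n$ demands has the same law for every forecast in the class.

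Take $F,F'$ in the class and a small $\delta>0$. We construct a matched forecast far below both. Let $I$ range over those of the intervals $(b,z]$ and $(z,\infty)$ that have positive $\lambda$-measure. Put

$$t_I=\min\{t:(F+F')(I\cap[0,t])\ge\delta\},\qquad J_I=I\cap[0,t_I].$$

Then $\lambda(J_I)>0$ and $(F+F')(I\cap[0,t_I))\le\delta$. Let $G^0$ equal $F$ on $[0,b]$, and equal $\delta F+(1-\delta)F(I)F(\cdot\mid J_I)$ on each $I$. Let $G$ be the pointwise maximum of the distribution functions $G^0$, $F$ and $F'$. By Lemma A, $G\in\mathcal F$. It belongs to the class, it satisfies $F\succeq G$ and $F'\succeq G$, and $G(I\setminus J_I)\le\delta F(I)$.

Draw a record of length $n$ from the common law. Given the record, draw three histories $X,X',Y$ independently from their conditional laws under $\Pi_F,\Pi_{F'},\Pi_G$. Entries that are at most $b$ coincide. If the $i$th entries lie in $I$, then $Y_i\le\min(X_i,X_i')$ unless $Y_i>t_I$, $X_i<t_I$ or $X_i'<t_I$. For each $i$, these exceptions have total probability at most $3\delta$. Thus $Y\le X$ and $Y\le X'$ with probability at least $1-3n\delta$. By (A.1) and (A.2),

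$$u=E\,G_n(z\mid Y)\ \ge\ E\max\{F_n(z\mid X),F_n'(z\mid X')\}-3n\delta .$$

The joint law of $(X,X')$ does not depend on $\delta$, so the expected maximum is at most $u$. Each of the two variables has mean $u$ by (A.1). They are therefore equal almost surely. As they are also conditionally independent given the record, both equal $E[F_n(z\mid X)\mid\text{record}]$. Keeping $F$ fixed and varying $F'$ completes the induction. //

The next lemma is a relative of the neutrality characterization of James and Mosimann [1980]. We prove it directly because we need it for finitely many observations and for finite $a$.

**Lemma C.** *Let $\Omega$ have at least three points, and let $a\in(0,\infty]$ exceed the length of every gap. Fix $F\in\mathcal F$ and $N\ge1$. Suppose that, for every cut $z$ and every $n\le N$, $F_n(z\mid\cdot)$ is almost surely a function of the $(z-a,z)$-record. Then the first $N+1$ demands have the same law as under $\mathcal D(M_FF)$ for some $M_F\in[0,\infty]$. At every cut $z$, the events $\{\omega_1\le z\}$ and $\{\omega_2\le z\}$ have correlation $1/(M_F+1)$.*

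**Proof.** *Step 1.* Let $(X,Y)$ be an exchangeable pair whose marginal distribution $H$ has support $\Omega$. Suppose that, for every rational $t$, $\Pr(Y\le t\mid X)$ is almost surely constant on $\{X>t\}$ and on $\{t-a<X\le t\}$. We show that for some number $r$,

$$\Pr(Y\in\cdot\mid X)=(1-r)H+r\delta_X. \tag{A.3}$$

Below, $s',s,t$ are rationals less than $\sup\Omega$. Put

$$C(s,t)=\Pr(X\le s,Y\le t)-H(s)H(t),\qquad g(s)=H(s)-\Pr(Y\le s\mid X>s).$$

By exchangeability, $C(s,t)$ is the covariance of the events $\{Y>s\}$ and $\{X>t\}$. Constancy on $\{X>s\}$ therefore gives

$$C(s,t)=g(s)(1-H(t))\qquad(s\le t).$$

Constancy on $\{t-a<X\le t\}$ shows that $C(s,t)-C(s',t)$ is a multiple of $H(s)-H(s')$ for $s',s\in[t-a,t]$, with a factor depending only on $t$. So there is a number $r(t)$ with

$$g(s)-g(s')=r(t)\,[H(s)-H(s')]\qquad(s',s\in[t-a,t]). \tag{A.4}$$

Let $t_0$ be any real number in $(\min\Omega,\sup\Omega)$. By the condition on gaps, $(t_0-a,t_0)$ meets $\Omega$. It therefore contains rationals $s'<s$ with $H(s')<H(s)$. These lie in $[t-a,t]$ for all $t$ near $t_0$, so $r(t)$ is constant near $t_0$. By connectedness, $r(t)$ has one value $r$ on the rationals of $(\min\Omega,\sup\Omega)$.

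Both $g$ and $H$ vanish below $\min\Omega$, so repeated use of (A.4) gives $g=rH$. Hence $C(s,t)=rH(s)(1-H(t))$ for $s\le t$. This also holds for $t\ge\sup\Omega$, where both sides vanish. Together with symmetry it determines the joint law, and (A.3) follows.

*Step 2.* Apply Step 1 to $(\omega_1,\omega_2)$. At any cut $z$, the number $r$ is the correlation in the statement, which equals $\operatorname{Var}P([0,z])/[F(z)(1-F(z))]$. Thus $r\in[0,1]$. If $r=0$, then $P=F$ almost surely. If $r=1$, then $\omega_1=\omega_2$ almost surely and $P$ is a point mass. These are the cases $M_F=\infty$ and $M_F=0$. Otherwise (2.3) holds for $n=1$ with $M=M_F=(1-r)/r\in(0,\infty)$.

*Step 3.* Suppose (2.3) holds almost surely for lengths below $n$, where $2\le n\le N$. Write $x=(x',x_n)$, and let $H_x$ denote the right side of (2.3). For almost every $x'$, the pair $(\omega_n,\omega_{n+1})$ given $x'$ satisfies the hypotheses of Step 1 with $H=H_{x'}$. Now $H_x$ is a convex combination of $H_{x'}$ and $\delta_{x_n}$ with positive weights. So (A.3) can be written

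$$F_n(\cdot\mid x)=H_x+\theta(x')(\delta_{x_n}-H_x)$$

for a measurable function $\theta$. By exchangeability, the left side is almost surely unchanged when $x_1$ and $x_n$ are interchanged. So is $H_x$. Hence, almost surely,

$$\theta(x')(\delta_{x_n}-H_x)=\theta(x'')(\delta_{x_1}-H_x),$$

where $x''$ is $x'$ with $x_1$ replaced by $x_n$.

Suppose $x_1\ne x_n$. Since $\Omega$ has a third point, $H_x$ gives positive mass to $\Omega\setminus\{x_1,x_n\}$. Evaluating both sides on this set gives $\theta(x')=\theta(x'')$. Then $\theta(x')(\delta_{x_n}-\delta_{x_1})=0$, so $\theta(x')=0$. Given $x'$, the event $x_n\ne x_1$ has positive probability. Therefore $\theta=0$ almost surely, which is (2.3) for length $n$. //

**Proof of Theorem 2.** Scale the costs so that $h+p=1$. Then $S_1$ is the $p$-quantile of the posterior forecast.

(i) Let $F\succeq G$, and let $x\ge y$ be admissible and of length $n\le N$. If $F_n(z\mid x)>G_n(z\mid y)$, any $p$ strictly between these numbers gives $S_1(F,x)\le z<S_1(G,y)$, contrary to hypothesis. So (A.2) holds at every cut. Apply Lemma B with $b=-\infty$ and then Lemma C with $a=\infty$. This gives the conclusion with a confidence $M_F$ that may depend on $F$.

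If $F(z)=G(z)$ at a cut $z$, Lemma B shows that the indicators of $\{\omega_1\le z\}$ and $\{\omega_2\le z\}$ have the same joint law under $\Pi_F$ and $\Pi_G$. Hence $M_F=M_G$.

Now let $F$ and $G$ be arbitrary. Since $\Omega$ has three points, there are cuts $z<z'$ with $\lambda((z,z'])>0$. Choose $0<\eta<\min\{F(z'),G(z')\}$. Reweighting the intervals $[0,z]$ and $(z,z']$ yields forecasts $\tilde F,\tilde G$ with

$$\tilde F(z')=F(z'),\qquad\tilde F(z)=\eta=\tilde G(z),\qquad\tilde G(z')=G(z').$$

Thus $M_F=M_{\tilde F}=M_{\tilde G}=M_G$.

(ii) The first two demands determine $M$, so $M$ does not depend on $N$. The law of the whole demand sequence determines the prior, because $P$ is the almost sure limit of the empirical distributions.

(iii) By (ii), there are $p$, $F\succeq G$ and admissible $x\ge y$ with $S_1(F,x)<S_1(G,y)$. At $z=S_1(F,x)$ we have $F_n(z\mid x)\ge p>G_n(z\mid y)$. For every forecast, history and horizon, (2.1) gives

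$$0\le D_T(z\mid F,x)-[F_n(z\mid x)-p]\le\beta/(1-\beta).$$

If $\beta/(1-\beta)<p-G_n(z\mid y)$, it follows that $S_T(F,x)\le z<S_T(G,y)$ for all $T$. //

**Proof of Theorem 3.** Again take $h+p=1$, and write (2.1) as

$$D_T(z\mid F,x)=F_n(z\mid x)-p+\Psi_p(z\mid F,x),$$

$$\Psi_p(z\mid F,x)=\beta\int D_{T-1}^+(z-\omega\mid F,x,\omega)\,F_n(d\omega\mid x).$$

The recursion makes sense for all $p\in[0,1]$. By induction, $\Psi_p$ is non-negative, is Lipschitz in $p$ with constant $\beta/(1-\beta)$, and vanishes at $p=1$. Hence $p-\Psi_p$ takes every value in $(0,1)$ at some $p\in(0,1)$.

*Step 1. If $z$ is a cut and $b=z-a$ is autonomous, the hypothesis of Lemma B holds for every $N$.*

Since demand is at least $a$, induction in (2.1) shows that $D^+$ vanishes at stocks below $a$, at every horizon. So only demands $\omega\le b$ contribute to $\Psi_p(z\mid F,x)$, and they lead to stocks $z-\omega\le b$. Substitute (2.1) into itself repeatedly. The substitution stops after at most $z/a$ rounds, also when $T=\infty$. It expresses $\Psi_p(z\mid F,x)$ through the restrictions to $[0,b]$ of the posterior forecasts after $x$ and after its continuations.

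By autonomy, these restrictions are almost surely given by functions of the censored history that are common to all matched forecasts. By Fubini's theorem, for almost every $x$ this representation is valid at $x$ and at almost all continuations of $x$ of every length. The exceptional set does not involve $p$. For matched $F\succeq G$, let $\mathcal X$ and $\mathcal Y$ consist of the admissible histories outside the respective exceptional sets. If $x\in\mathcal X$ and $y\in\mathcal Y$ have the same record, then

$$\Psi_p(z\mid F,x)=\Psi_p(z\mid G,y)\quad\text{for all }p.$$

Suppose in addition that $x\ge y$ and $F_n(z\mid x)>G_n(z\mid y)$. Choose $p\in(0,1)$ so that $p-\Psi_p$ lies strictly between these two numbers. Then $D_T(z\mid F,x)>0>D_T(z\mid G,y)$, so $S_T(F,x)\le z<S_T(G,y)$. This contradicts monotonicity and proves (A.2).

*Step 2. Every level is autonomous.*

Suppose all levels below $b_0$ are autonomous, as is true for $b_0=a$. Let $b<b_0+a$ and $t\le b$. If $t$ is not a cut, $F_n(t\mid\cdot)=F(t)$ almost surely. If $t$ is a cut, then $t-a$ is autonomous. By Step 1 and Lemma B, $F_n(t\mid\cdot)$ is then a function of the $(t-a,t)$-record that is common to matched forecasts. This record is determined by the history censored at $b$, and forecasts that agree on $[0,b]$ are $(t-a,t)$-matched. Hence $b$ is autonomous, and the claim follows by induction.

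*Step 3.* Lemma B now applies at $(z-a,z)$ for every cut $z$. Lemma C, used for every $N$, gives $\Pi_F=\mathcal D(M_FF)$.

The conditions on $\Omega$ provide points $a<s_2<s_3$ of $\Omega$ with $s_2<2a$. Choose $z\in(a,s_2)$ and $z'\in(s_2,\min\{s_3,2a\})$. These are cuts with $\lambda((z,z'])>0$. Since $z-a$ and $z'-a$ are below $a$, being matched at either cut means only having the same value there. The last two paragraphs of the proof of Theorem 2(i) therefore apply, and $M_F$ does not depend on $F$. //

**Proof of Theorem 4.** (i) Let $A$ and $B$ be the first and second suprema in the definition of $r_n(u)$. Fix $0<z<\underline x$ and $\delta>0$. Choose $G^0\in\mathcal F$ with $G^0(z)=u$ and $G^0(\underline x)\ge1-\delta$, and let $G=\max(F,G^0)$. Then $G\in\mathcal F$ and $F\succeq G$. Also $G(z)=u$, because $F(z)\le u$.

Let $Y$ be a history of length $n$ drawn under $\Pi_G$. Almost surely,

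$$F_n(z\mid x)\le G_n(z\mid Y)+\varepsilon_n+\mathbf 1\{Y_i>\underline x\text{ for some }i\}.$$

The indicator has expectation at most $n\delta$. By Jensen's inequality, the event that all $Y_i$ exceed $z$ has probability at least $(1-u)^n$. Taking expectations conditional on this event gives

$$F_n(z\mid x)\le A+\varepsilon_n+n\delta(1-u)^{-n}.$$

Next fix $z'>\bar x$. Choose $G^0$ with $G^0(z')=u$ and $G^0(\bar x)\le\delta$, and let $G=\min(F,G^0)$. Then $G\succeq F$ and $G(z')=u$. Conditioning in the same way on the event that all $Y_i\le z'$ gives

$$1-F_n(z'\mid x)\le B+\varepsilon_n+n\delta u^{-n}.$$

Add the two inequalities, and let $\delta\to0$, $z\uparrow\underline x$ and $z'\downarrow\bar x$. The result is $1-F_n([\underline x,\bar x]\mid x)\le A+B+2\varepsilon_n$, which is (i).

(ii) Under this prior $\Pr(\omega_1=\omega_2)=0$, so $F_1(\{x\}\mid x)=0$ for almost every $x$. Apply (i) with $u=F(x)$, and note that $F(\omega_1)$ is uniformly distributed.

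(iii) With $q=Q(u)$,

$$r_n(u)=1-\frac{E[q(1-q)^n]}{E[(1-q)^n]}-\frac{E[(1-q)q^n]}{E[q^n]}.$$

Weighting the law of $q$ by $(1-q)^n$ concentrates it at 0 as $n\to\infty$, and weighting it by $q^n$ concentrates it at 1. Hence $r_n(u)\to1$.

Let $F(m)=u$ and fix $n\ge2$. Admissible histories are dense. So some sequence of them converges to $(m,\dots,m)$ with $\underline x<m<\bar x$ throughout. By joint continuity, $F_n([\underline x,\bar x]\mid x)\to0$ along this sequence. Part (i) gives $\varepsilon_n\ge r_n(u)/2$. //

**Proof of Theorem 5.** We smooth a Dirichlet process, in the spirit of Lo [1984], over a randomly shifted grid. Fix $\delta>0$ and let $\theta$ be uniform on $[0,\delta)$. Divide $(0,1)$ into the bins

$$\{v:\ \theta+k\delta<\log(v/(1-v))\le\theta+(k+1)\delta\},\qquad k\in\mathbb Z.$$

Independently, draw a Dirichlet process on $(0,1)$ with uniform mean and confidence $(1-r)/r$. Spread its mass in each bin uniformly over that bin, and call the resulting distribution function $Q$. Let $\Pi_F$ be the law of $Q(F(\cdot))$. This random distribution has a density and has mean $F$. Take all histories with positive entries as admissible.

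Put $V_i=F(\omega_i)$. Then $V_1$ is uniform and independent of $\theta$. Given $V_1$ and $\theta$, the variable $V_2$ is uniform on $(0,1)$ with probability $1-r$, and uniform on the bin of $V_1$ with probability $r$. Hence

$$F_1(z\mid x)=(1-r)F(z)+r\,\kappa(F(z)\mid F(x)),$$

where $\kappa(u\mid v)$ is the expected fraction of the bin of $v$ that lies below $u$.

On the log-odds scale the uniform distribution has density $v(1-v)$, which varies by a factor of at most $e^\delta$ within a bin. On that scale the position of a given point within its bin is uniform. Therefore

$$\tfrac12e^{-\delta}\le\kappa(v\mid v)\le1-\tfrac12e^{-\delta}.$$

Let $F\succeq G$ and $x\ge y$. If $z\le x$, then $\kappa(F(z)\mid F(x))\le1-\frac12e^{-\delta}$. If $z>x$, then $z>y$ and $\kappa(G(z)\mid G(y))\ge\frac12e^{-\delta}$. Since $0\le\kappa\le1$ and $F(z)\le G(z)$, the two cases together give

$$\varepsilon_1\le r\,(1-\tfrac12e^{-\delta}).$$

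Finally, by exchangeability,

$$r_1(u)=1-\frac{\Pr(V_1\le u<V_2)}{u(1-u)}.$$

Let $\ell_-$ and $\ell_+$ be the lengths of the parts of the bin of $u$ that lie below and above $u$. Then

$$\Pr(V_1\le u<V_2)=(1-r)u(1-u)+r\,E\Big[\frac{\ell_-\ell_+}{\ell_-+\ell_+}\Big].$$

The fraction inside the expectation is at most $(\ell_-+\ell_+)/4\le\delta e^\delta u(1-u)/4$. Thus $r(1-\delta e^\delta/4)\le r_1(u)\le r$. Taking $\delta$ small completes the proof. //

## REFERENCES

Bikhchandani, S., U. Segal and S. Sharma [1992] "Stochastic Dominance under Bayesian Learning," *Journal of Economic Theory*, 56, 352–377.

Connor, R.J. and J.E. Mosimann [1969] "Concepts of Independence for Proportions with a Generalization of the Dirichlet Distribution," *Journal of the American Statistical Association*, 64, 194–206.

Doksum, K. [1974] "Tailfree and Neutral Random Probabilities and Their Posterior Distributions," *Annals of Probability*, 2, 183–201.

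Fabius, J. [1973] "Two Characterizations of the Dirichlet Distribution," *Annals of Statistics*, 1, 583–587.

Ferguson, T.S. [1973] "A Bayesian Analysis of Some Nonparametric Problems," *Annals of Statistics*, 1, 209–230.

Fortini, S. and S. Petrone [2024] "Exchangeability, Prediction and Predictive Modeling in Bayesian Statistics," arXiv:2402.10126.

James, I.R. and J.E. Mosimann [1980] "A New Characterization of the Dirichlet Distribution through Neutrality," *Annals of Statistics*, 8, 183–189.

Karlin, S. [1960] "Dynamic Inventory Policy with Varying Stochastic Demands," *Management Science*, 6, 231–258.

Larson, C.E., L.J. Olson and S. Sharma [1991] "Optimal Inventory Policies When the Demand Distribution Is Not Known," UCLA Working Paper No. 631. Later version in *Journal of Economic Theory*, 101 (2001), 281–300.

Lo, A.Y. [1984] "On a Class of Bayesian Nonparametric Estimates: I. Density Estimates," *Annals of Statistics*, 12, 351–357.

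Scarf, H. [1959] "Bayes Solutions of the Statistical Inventory Problem," *Annals of Mathematical Statistics*, 30, 490–508.

Yu, Y. [2011] "Prior Ordering and Monotonicity in Dirichlet Bandits," arXiv:1101.4903.

Zabell, S.L. [1982] "W.E. Johnson's 'Sufficientness' Postulate," *Annals of Statistics*, 10, 1091–1099.

## NOTES

1. This is Theorem 7(i) of the working paper, which is stated for a common history. Monotonicity in the data is used in the proof of its Lemma 6. It also follows by applying the theorem to the two posterior parameters, since the smoothness assumed there is inessential. Part (ii) of that theorem compares histories of different lengths and is not used here.
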